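# Removing Unknown Action Noise in Offline Reinforcement Learning with Several Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks when a near-optimal policy can be learned from offline data whose recorded actions are polluted by noise of unknown law. The data come from at most $K$ unknown behavior policies. These share a state-dependent confusion matrix with error rates at most a known $c<1/2$, and the label is independent of the outcome given the state and the true action. For $c>0$, we show that the reward and transition of an action are determined, whatever the environment and the noise, exactly when its indicator vector lies in the linear span of the behavior policies. For finite discounted problems with independent records, we give a polynomial-time pessimistic algorithm. Its error is governed by one explicit coefficient that combines action noise, distributional shift and sample size. Around every collection of behavior policies, a local minimax lower bound matches this error up to logarithms and a factor $\sqrt{K(1+c|A|)}$, where $|A|$ is the number of actions. The match holds for $c$ bounded away from $1/2$, effective horizon $H\ge2$ and errors below $\sqrt H$, and the factor $\sqrt K$ is unavoidable. We also prove an upper bound for trajectory data under a realizable finite model class.

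**Keywords** Offline reinforcement learning · Action noise · Pessimism · Minimax error

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from data logged in advance. Most of its theory assumes that the log tells which action was taken. Li, Gangwani and Ying [12] drew attention to datasets in which actions were stored carelessly or reconstructed afterwards. They described the pollution by a confusion tensor $\eta$ and proved that planning in the polluted model loses at most

$$\frac{2H^2c}{c_\pi(1-c)} \tag{1}$$

plus a statistical term. Here $H=1/(1-\gamma)$ is the effective horizon, $c$ is the largest misclassification rate, and $c_\pi$ is the smallest probability that the behavior policy gives to any action. The term (1) does not decrease with the sample size, and it is vacuous once $c\ge c_\pi/H$. They left open how to combine action noise more precisely with distributional shift and statistical error, and how to design pessimistic algorithms against it.

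Behind these questions is a more basic one: can the loss be removed when neither the noise nor the behavior policy is known and no clean label is available? Logs are often produced by several operators, or by successive versions of a controller, through one recording device. We show that this variation can remove the loss, and we determine how much variation and how much data are needed.

### 1.1 Related Works

With clean actions, pessimism gives guarantees that need coverage of only one good policy [10, 16, 19]. The minimax sample complexity for discounted tabular MDPs is $H^3|S|C/\epsilon^2$ up to logarithms, where $C$ is the single-policy concentrability [11]. Corruption-robust offline RL [20] allows arbitrary changes to a fraction of the data. Its error, like (1), has a floor.

In econometrics, Mahajan [13] and Hu [8] identified models with a misclassified regressor by means of an instrument. The identity of the behavior policy plays that role here. Hu's argument diagonalizes an observable matrix, under full-rank conditions and the assumption that different actions have different outcome laws. Related identification results appear in [1], and semiparametric estimators in [21]. Partial identification is studied in [7, 14].

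The closest work in RL is by Bian, Zhou and Cui [4], who evaluate a given policy from noisy actions. They assume that the label, the reward and the next state are conditionally independent and that each depends on the action. Their estimator divides by the corresponding gaps between actions. Schur [17] identifies unlabeled actions up to a permutation from several demonstrators, assuming linearly independent transition laws and sufficiently scattered policies. These assumptions exclude any state at which two actions have the same effect.

Several of our tools come from elsewhere. Weighting by a column of the inverse confusion matrix is the standard correction for known label noise [15]. Confidence bounds by inversion of a moment test go back to [2], and the duality between a bias–variance tradeoff and a hardest alternative is in the spirit of [5]. Our value iteration uses the monotone variance reduction of [18], the truncated updates of [9] and dyadic partial sums as in [6]. Its analysis adapts the total variance argument of [3].

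### 1.2 Comparison and Contributions

We put no separation or rank condition on the MDP, and only the actions of the comparison policy need to be covered. The confusion matrix and the behavior policies may themselves be unidentifiable. Throughout, the noise is common to all behavior policies, has level at most a known $c<1/2$, and is independent of the outcome given the state and the true action. The contributions are as follows.

- We determine the worst-case error that remains with infinite data, up to constants when $c$ is bounded away from $1/2$ and $H\ge2$. It is $\min\{H,H^2\kappa\}$, where $\kappa$ is the largest weighted $\ell_1$ distance from an optimal action to the span of the behavior policies at its state (Theorems 3 and 5). For one behavior policy, (1) has the right order whenever it is not vacuous. For several, the error can vanish.
- For finite discounted MDPs and independent records, we give a polynomial-time pessimistic algorithm whose error is controlled by an explicit coefficient $\omega$ (Theorem 7).
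- We prove a lower bound in terms of $\omega$ on instances whose behavior policies are within a factor $9/7$ of any prescribed ones (Theorem 8). For $c$ bounded away from $1/2$, $H\ge2$ and sup-norm errors below $\sqrt H$, the bounds agree up to logarithms and $\sqrt{K(1+c|A|)}$. The factor $\sqrt K$ is necessary, and $c|A|<1$ whenever (1) is not vacuous. In a two-action example, removing the noise changes the horizon dependence of the sample size from $H^3$ to $H^3+cH^4$.
- For finite-horizon trajectories and a finite model class containing the truth, we show that the recorded past can replace the identity of the behavior policy. The bound does not depend on the number of states (Theorem 9).

### 1.3 Contents

Section 2 describes the data and defines $\kappa$ and $\omega$. Section 3 treats the infinite-sample limit. Section 4 gives the algorithm, the finite-sample bounds and the finite-horizon result. Both sections end with examples. Section 5 discusses what remains open.

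## 2 Preliminaries

### 2.1 The MDP and the Data

Let $(S,A,P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$, $|A|\ge2$ and $0<\gamma<1$, and put $H=1/(1-\gamma)$. A deterministic stationary policy $\pi$ has value $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. We write $\pi^\star$ for an optimal policy and $v^\star$ for its value. For an initial distribution $\nu$, the occupancy $d^\pi=H^{-1}\nu^\top(I-\gamma P^\pi)^{-1}$ is a probability vector on $S$.

At each state $s$ there are at most $K$ *sources*. Source $z$ has a behavior policy $\mu_{sz}$, a probability vector on $A$, and supplies $n_{sz}\ge1$ records. A state may have no source. All records are independent, and their total number is $N\ge1$. A record is generated as follows.

- A hidden action $a$ is drawn from $\mu_{sz}$.
- An outcome $(R,s')$ is drawn from a law depending only on $(s,a)$, with $R\in[0,1]$, $\mathbb ER=r_{sa}$ and $s'\sim P_{sa\cdot}$.
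- Independently of the outcome given $a$, a label $j$ is drawn with probability $\eta_{saj}$.

The learner observes $(s,z,j,R,s')$. It knows $\gamma$ and a number $c\in[0,1/2)$ such that

$$\eta_{saa}\ge1-c\quad\text{for all }s,a. \tag{2}$$

It does not know $\mu$, $\eta$, $P$ or $r$. An *instance* is a choice of behavior policies, noise and outcome laws satisfying (2). The collection $(\mu_{sz},n_{sz})_z$ is the *design* at $s$.

### 2.2 Two Coefficients

Fix $s$ and $a$, drop the index $s$, and let $e_a\in\mathbb R^A$ be the indicator vector of $a$. For signed weights $w=(w_z)$ on the sources and $u\in\mathbb R^A$, define

$$u(w)=\sum_zw_z\mu_z,\qquad B(u)=|1-u_a|+c\sum_{b\ne a}|u_b|,$$

$$p_z=\frac{\mu_{za}}H+c(1-\mu_{za}),\qquad \tau(w)=\Big(\sum_z\frac{w_z^2p_z}{n_z}\Big)^{1/2}.$$

The two coefficients of the design are

$$\kappa_{sa}=\inf_wB(u(w)),\qquad \omega_{sa}=\inf_w\big[B(u(w))+\tau(w)\big]. \tag{3}$$

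The term $B$ measures how well a signed combination of the sources imitates a source that always plays $a$. The term $\tau$ is the statistical price of that combination. Taking $w=0$ gives $\kappa_{sa}\le\omega_{sa}\le1$. For $c>0$, we have $\kappa_{sa}=0$ exactly when $e_a\in\operatorname{span}\{\mu_z\}$.

**Lemma 1** *Let $\mathcal Y=\{y\in\mathbb R^A:|y_a|\le1,\ |y_b|\le c\text{ for }b\ne a\}$. With the convention $0/0=0$,*

$$\kappa_{sa}=\max\{y_a:y\in\mathcal Y,\ \mu_z\cdot y=0\text{ for all }z\}, \tag{4}$$

$$\omega_{sa}=\max\Big\{y_a:y\in\mathcal Y,\ \sum_z\frac{n_z(\mu_z\cdot y)^2}{p_z}\le1\Big\}. \tag{5}$$

*Proof* We have

$$B(u)=\max_{y\in\mathcal Y}(e_a-u)\cdot y,\qquad \tau(w)=\max_{\|\xi\|_2\le1}\sum_zw_z\xi_z\sqrt{p_z/n_z}.$$

The objective is affine in $w$ and in $(y,\xi)$, and the latter ranges over a compact convex set. By the minimax theorem we may take the infimum over $w$ first. It equals $y_a$ if $\mu_z\cdot y=\xi_z\sqrt{p_z/n_z}$ for all $z$, and $-\infty$ otherwise. This gives (5), since $p_z=0$ forces $\mu_z\cdot y=0$ on $\mathcal Y$. Fixing $\xi=0$ gives (4). □

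Taking $y=e_a/\sqrt{HN}$ in (5) shows that $\omega_{sa}\ge1/\sqrt{HN}$.

## 3 Infinite-Sample Analysis of Unknown Action Noise

In this section the learner knows the law of a record from every source at every state. Two instances are *equivalent* if these laws agree.

### 3.1 Upper Bound

Fix $s$ and $a$ again. Let $Y\in[0,1]$ be a function of the outcome, and let $q_b$ be its mean under the true action $b$. Write $\mathbb E_z$ for expectation over one record of source $z$, whose label is $j$. Define

$$\rho=\frac c{1-c},\qquad \mathcal X=\{x\in\mathbb R^A:x_a=1,\ |x_j|\le\rho\text{ for }j\ne a\}.$$

For $x\in\mathcal X$ and $\theta\in[0,1]$, conditional independence gives

$$\mathbb E_z[x_j(Y-\theta)]=\mu_z\cdot y,\qquad\text{where } y_b=(\eta x)_b\,(q_b-\theta). \tag{6}$$

The next lemma says that the true mean passes a moment test for some $x$, and it controls every $\theta$ that passes for any $x$.

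**Lemma 2** *(i) There is $x\in\mathcal X$ with $(\eta x)_b=0$ for all $b\ne a$.*

*(ii) For all $x\in\mathcal X$ and $\theta\in[0,1]$, the vector $y$ in (6) satisfies $|y_a|\le|q_a-\theta|$ and $|y_b|\le2c$ for $b\ne a$. Moreover, for every $u\in\mathbb R^A$,*

$$(1-2c)|q_a-\theta|\le2B(u)+|u\cdot y|. \tag{7}$$

*Proof* Consider the map that keeps $x_a=1$ and replaces each other coordinate $x_b$ by $-\sum_{j\ne b}\eta_{bj}x_j/\eta_{bb}$. By (2), it sends $\mathcal X$ into itself and contracts the sup norm by the factor $\rho<1$. Its fixed point proves (i).

For $x\in\mathcal X$ we have $1-2c\le(\eta x)_a\le1$. For $b\ne a$,

$$|(\eta x)_b|\le\eta_{ba}+\rho(1-\eta_{ba})\le c+\rho(1-c)=2c.$$

This proves the bounds on $y$, and also $|y_a|\ge(1-2c)|q_a-\theta|$. Now (7) follows from

$$y_a=u\cdot y+(1-u_a)y_a-\sum_{b\ne a}u_by_b.\qquad\square$$

Given $\nu$, let $\check\pi$ be a deterministic stationary policy that maximizes the infimum of $\nu\cdot v^\pi$ over all instances equivalent to the true one.

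**Theorem 3** *Under the model of Sect. 2.1, every instance equivalent to the true one has rewards $r'$ and transitions $P'$ with*

$$|r_{sa}-r'_{sa}|\le\frac{2\kappa_{sa}}{1-2c},\qquad\|P_{sa\cdot}-P'_{sa\cdot}\|_1\le\frac{4\kappa_{sa}}{1-2c}. \tag{8}$$

*For every deterministic stationary policy $\pi$,*

$$\nu\cdot(v^\pi-v^{\check\pi})\le\frac{2H^2}{1-2c}\sum_sd^\pi_s\,\kappa_{s\pi(s)}. \tag{9}$$

**Remark 1** The coefficient $\kappa$ refers only to the true behavior policies. The learner does not need to know it, and the other instance may have entirely different behavior policies.

*Proof* Take $x$ from Lemma 2(i) for the primed instance, and take $\theta=q'_a$. The moment (6) vanishes for every source in the primed instance, hence also in the true one. Thus $u(w)\cdot y=0$ for all $w$, and (7) gives

$$|q_a-q_a'|\le\frac{2\kappa_{sa}}{1-2c}. \tag{10}$$

Choosing $Y=R$, and then indicators of sets of next states, proves (8).

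By the definition of $\check\pi$, the left side of (9) is at most the supremum of $\nu\cdot(v^\pi-v'^\pi)$ over equivalent instances. Subtracting the two Bellman equations gives

$$\nu\cdot(v^\pi-v'^\pi)=H\,d^\pi\cdot\big[(r^\pi+\gamma P^\pi v'^\pi)-(r'^\pi+\gamma P'^\pi v'^\pi)\big].$$

Apply (10) at each state with $Y=(R+\gamma v'^\pi_{s'})/H$. □

### 3.2 Lower Bound

Assume $\gamma\ge1/2$. Fix a design, an action $a$ and a vector $y$ with

$$0\le y_a\le\frac1{4H},\qquad|y_b|\le\frac c4\quad(b\ne a). \tag{11}$$

We define an instance $\mathcal I(y)$ with a *working state* and an absorbing state $\dagger$ of reward zero. Every action at the working state has reward one. Action $a$ stays there with probability $\gamma/(1+y_a)$ and otherwise moves to $\dagger$. All other actions move to $\dagger$. The behavior policies are

$$\mu^y_{zb}=\frac{\mu_{zb}(1+y_b)}{1+\mu_z\cdot y}\quad(b\in A),$$

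and the noise is

$$\eta_{aa}=1,\qquad\eta_{bb}=\frac{1-c/2}{1+y_b},\qquad\eta_{ba}=1-\eta_{bb}\quad(b\ne a).$$

By (11), $1-c\le\eta_{bb}\le1$, so (2) holds. Let $O^y_z$ be the law of the label and next state for source $z$ at the working state. Let $v(y)$ be the optimal value of that state.

**Lemma 4** *Under (11), the following hold.*

*(i) $\chi^2(O_z^y\,\|\,O_z^0)\le3(\mu_z\cdot y)^2/p_z$.*

*(ii) Action $a$ is optimal at the working state, and $v(0)-v(y)\ge H^2y_a/18$.*

*(iii) $\frac79\mu_{zb}\le\mu^y_{zb}\le\frac97\mu_{zb}$. The coefficients $\kappa$ and $\omega$ of action $a$ under $\mu^y$ are at most twice those under $\mu$.*

*Proof* Put $t=\mu_z\cdot y$, so $|t|\le\|y\|_\infty\le1/8$. The observation $(b,\dagger)$ with $b\ne a$ has probability $(1-c/2)\mu_{zb}/(1+t)$. The observation $(a,\text{stay})$ has probability $\gamma\mu_{za}/(1+t)$. The only other observation is $(a,\dagger)$, so

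$$O_z^y-O_z^0=\frac t{1+t}\big(\delta_{(a,\dagger)}-O_z^0\big).$$

Also $O^0_z(a,\dagger)=\mu_{za}/H+\frac c2(1-\mu_{za})\ge p_z/2$. The divergence is therefore at most $(8t/7)^2\cdot2/p_z$, which proves (i).

Playing $a$ is optimal and gives $v(y)=1+\gamma^2/(1-\gamma^2+y_a)$. Since $\gamma^2\ge1/4$ and $1-\gamma^2\le2/H$,

$$v(0)-v(y)=\frac{\gamma^2y_a}{(1-\gamma^2)(1-\gamma^2+y_a)}\ge\frac{H^2y_a}{18}.$$

The ratio bounds in (iii) follow from $\|y\|_\infty\le1/8$, and they imply $p^y_z\le\frac97p_z$. Let $y'$ attain (4) or (5) for $\mu^y$, and put $y''_b=(1+y_b)y'_b/2$. Then $y''\in\mathcal Y$ and $|\mu_z\cdot y''|\le\frac9{16}|\mu_z^y\cdot y'|$. Hence $y''$ is feasible in the same program for $\mu$, and $y''_a\ge y'_a/2$. □

Now take finitely many designs indexed by $i$, with actions $a_i$, probability weights $\nu_i$ and vectors $y^i$ satisfying (11). They define a *test family* as follows. Each member has one working state per index, which follows either $\mathcal I(0)$ or $\mathcal I(y^i)$, and all combinations occur. Besides $\dagger$, each index has two auxiliary states.

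- A *reference state* is absorbing and has value $(v(0)+v(y^i))/2$.
- An *entry state* has reward zero and initial probability $\nu_i$. One action leads to the working state, and the others lead to the reference state.

The auxiliary states have the same rewards, transitions and data laws in all members, so they may be revealed to the learner.

**Theorem 5** *Let $\gamma\ge1/2$. For any designs, actions $a_i$ and weights $\nu_i$, with coefficients $\kappa_i$, there is a test family of equivalent instances such that every algorithm has, on some member,*

$$\mathbb E\,\nu\cdot(v^\star-v^{\hat\pi})\ge\frac1{576}\sum_i\nu_i\min\{H^2\kappa_i,H\}.$$

**Remark 2** Give each auxiliary state two deterministic sources, covering both choices at an entry state. An optimal policy then has $\kappa=0$ at these states, and occupancy at most $\nu_i$ at working state $i$. By Lemma 4(iii), the bound (9) is at most $4H^2\sum_i\nu_i\kappa_i/(1-2c)$ on this family. Thus Theorems 3 and 5 match up to a factor of order $1/(1-2c)$ when all $\kappa_i\le1/H$.

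*Proof* Consider any test family and draw a member uniformly. Fix $i$ and condition on the choices at the other working states. Let $\mathrm{TV}_i$ be the total variation distance between the two remaining data laws, and let $\Delta_i=v(0)-v(y^i)$.

The better choice at entry state $i$ is different in the two cases. The wrong choice costs at least $\gamma\Delta_i/2\ge\Delta_i/4$. The probabilities of a wrong choice in the two cases sum to at least $1-\mathrm{TV}_i$. By Lemma 4(ii), the loss averaged over the family is at least

$$\sum_i\nu_i\,\frac{H^2y^i_{a_i}}{144}\,(1-\mathrm{TV}_i). \tag{12}$$

Choose $y^i$ to be a maximizer of (4) multiplied by $\frac14\min\{1,1/(H\kappa_i)\}$. Then (11) holds and $y^i_{a_i}=\frac14\min\{\kappa_i,1/H\}$. By Lemma 4(i), all members are equivalent, so $\mathrm{TV}_i=0$. □

For $c>0$, these results give an exact criterion. If $e_a\in\operatorname{span}\{\mu_{sz}\}$, then (8) determines $r_{sa}$ and $P_{sa\cdot}$ in every instance with this design. Otherwise $\kappa_{sa}>0$, and $\mathcal I(0)$ is an instance with exactly this design in which $P_{sa\cdot}$ is not determined.

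### 3.3 Examples

With one source, $\kappa_{sa}=\min\{1,c(1-\mu_{sa})/\mu_{sa}\}$. Taking $a$ to be the rarest action in Theorem 5 shows that no algorithm improves the order of (1) when (1) is below $H$.

Suppose instead that two sources play $(1-\epsilon_z)e_a+\epsilon_z\bar\mu$, with a common exploration law $\bar\mu$ and $\epsilon_1\ne\epsilon_2$. Then $\kappa_{sa}=0$ for any number of actions and any $c<1/2$. If the sources span $\mathbb R^A$ at every state, the whole MDP is determined.

The threshold $1/2$ cannot be raised. With two actions and $c=1/2$, the labels may be fair coin flips. Exchanging the two actions in the MDP and in all behavior policies then leaves the data unchanged, whatever the design.

## 4 Finite-Sample Analysis with Unknown Action Noise

### 4.1 Infinite-Horizon

We first turn (6) into a lower confidence bound. Fix a state, numbers $M\ge1$ and $L\ge3$, and a batch containing $m_z=\lfloor n_z/M\rfloor$ records of each source. Let $Y\in[0,1]$ be a function of the outcome, chosen independently of the batch. For $\theta\in\{0,1/N,\dots,1\}$, sum over the batch records of source $z$ to form

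$$\hat g_{zj}=\sum_i\mathbf 1\{j_i=j\}(Y_i-\theta),\qquad\hat\phi_{zj}=\sum_i\mathbf 1\{j_i=j\}(Y_i-\theta)^2,\qquad W_{zj}=2\sqrt{L\hat\phi_{zj}}+3L.$$

We *accept* $\theta$ for action $a$ if some $x\in\mathcal X$ satisfies

$$\Big|\sum_jx_j\hat g_{zj}\Big|\le W_z:=W_{za}+\rho\sum_{j\ne a}W_{zj}\quad\text{for all }z. \tag{13}$$

This is a linear feasibility problem. Let $\mathrm{LCB}_{sa}(Y)$ be the smallest accepted $\theta$, or zero if there is none. Put $k=1+2c|A|$.

**Lemma 6** *With probability at least $1-8K|A|Ne^{-L}$, the following holds for all actions $a$ and all weights $w$. Let $\sigma^2$ be the variance of $Y$ under $a$, and let $\zeta=30\sqrt{KkLM}\,\tau(w)/(1-2c)$. Then*

$$0\le q_a-\mathrm{LCB}_{sa}(Y)\le\frac{4B(u(w))}{1-2c}+2\zeta\big(1+\sqrt H\sigma\big)+H\zeta^2. \tag{14}$$

*Proof* Fix $(z,j,\theta)$ and let $\phi_{zj}=\mathbb E\hat\phi_{zj}$. We use Bernstein's inequality, together with the bounds $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. With probability at least $1-4e^{-L}$, they give

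$$|\hat g_{zj}-\mathbb E\hat g_{zj}|\le\sqrt{2L\phi_{zj}}+\tfrac23L,\qquad\tfrac12\phi_{zj}-L\le\hat\phi_{zj}\le2\phi_{zj}+L.$$

Take a union bound over $(z,j,\theta)$. On the resulting event, since $L\ge3$,

$$|\hat g_{zj}-\mathbb E\hat g_{zj}|\le W_{zj}-1,\qquad W_{zj}\le3\sqrt{L\phi_{zj}}+5L. \tag{15}$$

Let $\theta=\lfloor Nq_a\rfloor/N$ and take $x$ from Lemma 2(i). By (6), $|\sum_jx_j\mathbb E\hat g_{zj}|\le m_z/N\le1$. Thus (15) implies (13). This $\theta$ is accepted, which proves the first inequality in (14).

Now let $\theta=\mathrm{LCB}_{sa}(Y)$, let $x$ satisfy (13), and let $y$ be as in (6). Put

$$\Delta=q_a-\theta,\qquad U_z=\mu_{za}(\sigma^2+\Delta)+c(1-\mu_{za}).$$

The mean of $(Y-\theta)^2$ is at most $\sigma^2+\Delta$ under $a$, and at most one under any other action. Since $\eta_{ba}\le c$ for $b\ne a$ and $\rho\le2c\le1$,

$$\phi_{za}\le m_zU_z,\qquad\rho\sum_{j\ne a}\phi_{zj}\le2m_zU_z.$$

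The Cauchy–Schwarz inequality then gives $\sqrt{\phi_{za}}+\rho\sum_{j\ne a}\sqrt{\phi_{zj}}\le\sqrt{3km_zU_z}$. From (6), (13) and (15),

$$m_z|\mu_z\cdot y|\le2W_z\le11\sqrt{kLm_zU_z}+10kL. \tag{16}$$

We claim that

$$|\mu_z\cdot y|\le30\sqrt{kLMU_z/n_z}. \tag{17}$$

If $m_zU_z\ge kL$, then $m_z\ge1$, so $m_z\ge n_z/(2M)$ and (17) follows from (16). Otherwise, since $U_z\le5/4$, we have $U_zn_z/M\le(m_z+1)U_z\le2kL$. Lemma 2(ii) gives $|\mu_z\cdot y|\le2U_z$, and (17) follows again.

Finally, $U_z\le p_z(1+H\sigma^2+H\Delta)$ and $\sum_z|w_z|\sqrt{p_z/n_z}\le\sqrt K\tau(w)$. Substituting (17) into (7) yields

$$\Delta\le\frac{2B(u(w))}{1-2c}+\zeta\big(1+\sqrt H\sigma+\sqrt{H\Delta}\big).$$

Using $\zeta\sqrt{H\Delta}\le\Delta/2+H\zeta^2/2$ proves (14). □

The map $Y\mapsto\mathrm{LCB}_{sa}(Y)$ is nonlinear and comes with no monotonicity or contraction property. Using a fresh batch for each step of value iteration would cost a factor $H$ in the sample size. We instead estimate increments of the value function, and give smaller batches to smaller increments.

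Let $T$ be the smallest power of two with $T\ge H\log(8HN)$. For $\delta\in(0,1)$, put

$$\ell=1+\log_2T,\qquad L=\log(16|S||A|KNT/\delta).$$

A *block* is an integer interval $J=[im,(i+1)m)\subset[0,T)$ whose length $m$ belongs to $\{1,2,4,\dots,T/2\}$. For $t<T$, the binary expansion of $t$ partitions $[0,t)$ into a set $\mathcal J_t$ of blocks of distinct lengths. The block of length $m$ in $\mathcal J_t$, if present, has right endpoint $m\lfloor t/m\rfloor$.

**Algorithm.**

1. Split the records into disjoint batches, fixed in advance. Use one batch with $M=\ell$ for the rewards, and one with $M=\ell T/|J|$ for each block $J$. The fractions $1/M$ sum to one.
2. Set $V_0=0$. For $t=0,\dots,T-1$, compute

$$Q_t(s,a)=\mathrm{LCB}_{sa}(R)+\gamma\sum_{J\in\mathcal J_t}\Gamma_J\,\mathrm{LCB}_{sa}\big(D_J(s')/\Gamma_J\big),$$

$$V_{t+1}(s)=\min\Big\{V_t(s)+\gamma^t,\ \max\big\{V_t(s),\max_aQ_t(s,a)\big\}\Big\}.$$

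   For $J=[t_0,t_1)$, we use $D_J=V_{t_1}-V_{t_0}$ and $\Gamma_J=\sum_{t\in J}\gamma^t$, and the confidence bound uses the batch of $J$. The update ensures $0\le D_J\le\Gamma_J\le|J|$ and $0\le V_t\le H$.
3. Let $\hat\pi(s)$ maximize $Q_t(s,\cdot)$ at the last $t$ with $V_{t+1}(s)>V_t(s)$. If there is no such $t$, choose any action.

The algorithm solves at most $2T|S||A|(N+1)$ linear feasibility problems in $|A|$ variables. Define

$$\Lambda=30(T/H)^2\sqrt{KkL\ell^3},$$

which is $\sqrt{K(1+c|A|)}$ up to logarithmic factors.

**Theorem 7** *Under the model of Sect. 2.1, with probability at least $1-\delta$, the following holds simultaneously for all $\nu$, all deterministic stationary $\pi$ and all weights $(w_s)_{s\in S}$. Let $B_s=B(u(w_s))$ and $\tau_s=\tau(w_s)$ be computed at $(s,\pi(s))$, and put*

$$\varepsilon=\frac{\Lambda H^2}{1-2c}\Big(\sum_sd^\pi_s\tau_s^2\Big)^{1/2}.$$

*Then*

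$$\nu\cdot(v^\pi-v^{\hat\pi})\le\frac{12H^2}{1-2c}\sum_sd_s^\pi B_s+17\varepsilon+\frac{6\varepsilon^2}{\sqrt H}+\frac1N. \tag{18}$$

*In particular, if $\varepsilon^\star:=\frac{\Lambda H^2}{1-2c}\max_s\omega_{s\pi^\star(s)}$ is at most $\sqrt H$, then*

$$\|v^\star-v^{\hat\pi}\|_\infty\le36\,\varepsilon^\star. \tag{19}$$

**Remark 3** The weights occur only in the analysis. The algorithm achieves the bound for the best signed combination of the sources without being told that combination.

*Proof* The function $D_J$ depends only on the reward batch and on batches of blocks whose right endpoint is smaller than that of $J$. Lemma 6 therefore applies to the batch of $J$, conditionally on those batches. There are fewer than $2T$ batches, so (14) holds for all batches and states with probability at least $1-\delta$. We work on this event.

*Step 1: pessimism.* Since $V_t=\sum_{J\in\mathcal J_t}D_J$, we have $Q_t(s,a)\le r_{sa}+\gamma P_{sa\cdot}V_t$. If $t$ is the last step at which the value of $s$ increases, then

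$$V_T(s)\le Q_t(s,\hat\pi(s))\le(r^{\hat\pi}+\gamma P^{\hat\pi}V_T)(s).$$

The outer inequality is trivial if the value never increases. Iterating it gives $v^{\hat\pi}\ge V_T$.

*Step 2: the error along $\pi$.* Write $r,P,d$ for $r^\pi,P^\pi,d^\pi$. Products and inequalities of vectors are coordinatewise, and $\operatorname{Var}D=P(D^2)-(PD)^2$. Define

$$\alpha_s=\frac{30T\sqrt{KkL\ell}}{1-2c}\,\tau_s.$$

In (14), $\zeta=\alpha/T$ for the rewards and $\zeta=\alpha/\sqrt{T|J|}$ for the block $J$. As $T\ge H$, the error in the reward is at most $4B/(1-2c)+3\alpha+\alpha^2$. The error in $PD_J$ is at most

$$\frac{4\Gamma_JB}{1-2c}+2\alpha+2\alpha\sqrt{\frac{\operatorname{Var}D_J}{|J|}}+\alpha^2.$$

Since $1+\gamma\sum_{J\in\mathcal J_t}\Gamma_J\le H$, we obtain $Q_t(\cdot,\pi(\cdot))\ge r+\gamma PV_t-\beta_t$, where

$$\beta_t=\beta+2\gamma\alpha\sum_{J\in\mathcal J_t}\sqrt{\frac{\operatorname{Var}D_J}{|J|}},\qquad\beta=\frac{4HB}{1-2c}+\ell(3\alpha+\alpha^2).$$

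Hence at each state and each step, at least one of the following holds:

$$\text{(a)}\ \ V_{t+1}=V_t+\gamma^t,\qquad\text{(b)}\ \ V_{t+1}\ge r+\gamma PV_t-\beta_t. \tag{20}$$

The bound $\operatorname{Var}D_J\le|J|^2/4$ gives $\beta_t\le\beta':=\beta+3\alpha\sqrt T$.

Let $g_t=r+\gamma PV_t-V_t$. We claim that $g_t\le\beta'+\gamma^t$. This is clear for $t=0$. Note that $\gamma P(V_{t+1}-V_t)\le\gamma^{t+1}$. In case (a) this gives $g_{t+1}\le g_t+\gamma^{t+1}-\gamma^t$, and in case (b) it gives $g_{t+1}\le\beta_t+\gamma^{t+1}$. The claim follows by induction. In particular,

$$g_t\le G:=1+\beta'\quad\text{for all }t. \tag{21}$$

*Step 3: the variance of the increments.* Let $J=[t_0,t_1)$ have length $m$, and write $D=D_J$. Then

$$\gamma\operatorname{Var}D\le\gamma P(D^2)-(\gamma PD)^2=-(I-\gamma P)D^2+(D+\gamma PD)(D-\gamma PD).$$

Here $0\le D+\gamma PD\le2m$. By (21) and $r\ge0$,

$$D-\gamma PD=g_{t_0}-g_{t_1}\le G-g_{t_1},\qquad0\le G-g_{t_1}\le G+(I-\gamma P)V_{t_1}.$$

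It follows that

$$0\le\frac{\gamma\operatorname{Var}D_J}m\le2G+(I-\gamma P)\Big(2V_{t_1}-\frac{D_J^2}m\Big). \tag{22}$$

For each block length $m$, put $\Psi^m_t=0$ when $t<m$. Otherwise put $\Psi_t^m=2V_{t_1}-D_J^2/m$, where $J$ is the block of length $m$ with right endpoint $t_1=m\lfloor t/m\rfloor$. When a new block $J'$ is completed, $\Psi_t^m$ changes by at least $2D_{J'}-D_{J'}^2/m\ge0$. Thus $\Psi_t=\sum_m\Psi^m_t$ is nondecreasing in $t$, and $0\le\Psi_t\le2\ell H$.

For any $\lambda>0$,

$$2\gamma\alpha\sqrt{\operatorname{Var}D_J/m}\le\alpha^2/\lambda+\lambda\gamma\operatorname{Var}D_J/m.$$

Apply (22) and sum over the lengths. Lengths absent from $\mathcal J_t$ may be included, because $2G+(I-\gamma P)\Psi_t^m\ge0$ for every $m$. We get

$$\beta_t\le F+\lambda(I-\gamma P)\Psi_t,\qquad F=\beta+\ell\alpha^2/\lambda+2\ell\lambda G. \tag{23}$$

*Step 4: propagation.* Let $E=(I-\gamma P)^{-1}F\ge0$ and $v_t=\sum_{i<t}\gamma^iP^ir$. We show by induction that

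$$V_t+\lambda\Psi_t+E\ge v_t.$$

This holds for $t=0$. At a state in case (a) of (20), the left side increases by at least $\gamma^t$ and the right side by at most $\gamma^t$. At a state in case (b), we use (23), $\Psi_{t+1}\ge\Psi_t$ and $E=F+\gamma PE$ to get

$$V_{t+1}+\lambda\Psi_{t+1}+E\ge r+\gamma P(V_t+\lambda\Psi_t+E)\ge v_{t+1}.$$

Since $v^\pi-v_T\le H\gamma^T\le1/N$, Step 1 now gives

$$\nu\cdot(v^\pi-v^{\hat\pi})\le\frac1N+2\ell H\lambda+H\,d\cdot F. \tag{24}$$

Let $\bar\alpha=(d\cdot\alpha^2)^{1/2}$, so that $\varepsilon=\ell T\bar\alpha$. If $\ell\bar\alpha>1$, then $\varepsilon>H$ and (18) is trivial. Otherwise take $\lambda=\bar\alpha$, or let $\lambda\downarrow0$ if $\bar\alpha=0$. Then

$$d\cdot F\le3\,d\cdot\beta+3\ell\bar\alpha+6\ell\sqrt T\bar\alpha^2\le\frac{12H\,d\cdot B}{1-2c}+15\ell\bar\alpha+6\ell\sqrt T\bar\alpha^2.$$

Substituting into (24) and using $T\ge H$ proves (18).

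For (19), take $\pi=\pi^\star$, let $\nu$ be a point mass, and let each $w_s$ approach the infimum in (3). The four terms of (18) are at most $12\varepsilon^\star$, $17\varepsilon^\star$, $6\varepsilon^\star$ and $\varepsilon^\star$. The last bound uses $\omega_{sa}\ge1/\sqrt{HN}$. □

### 4.2 Lower Bound

The test families of Sect. 3.2 also give the finite-sample lower bound.

**Theorem 8** *Let $\gamma\ge1/2$. For any designs, actions $a_i$ and weights $\nu_i$, with coefficients $\omega_i$, there is a test family such that every algorithm has, on some member,*

$$\mathbb E\,\nu\cdot(v^\star-v^{\hat\pi})\ge\frac1{864}\sum_i\nu_i\min\{H^2\omega_i,H\}.$$

*In every member, the behavior policies at working state $i$ are within a factor $9/7$ of the given ones, and the optimal action $a_i$ has coefficient at most $2\omega_i$.*

*Proof* Choose $y^i$ to be a maximizer of (5) multiplied by $\frac14\min\{1,1/(H\omega_i)\}$. Then (11) holds and $y^i_{a_i}=\frac14\min\{\omega_i,1/H\}$. The Kullback–Leibler divergence is additive over records and is bounded by $\chi^2$. By Lemma 4(i), the divergence between the two data laws at working state $i$ is at most

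$$3\sum_z\frac{n_z(\mu_z\cdot y^i)^2}{p_z}\le\frac3{16}.$$

Pinsker's inequality gives $\mathrm{TV}_i\le1/3$, and (12) gives the bound. The last assertion is Lemma 4(iii). □

To compare with (19), take one working state. Give each auxiliary state two deterministic sources, each with as many records as the working state has in total. Then $\max_s\omega_{s\pi^\star(s)}\le2\omega_1$ in every member. So, within its range, (19) is sharp around every design up to a factor of order $\Lambda/(1-2c)$.

**Remark 4** The factor $\sqrt K$ in $\Lambda$ cannot be replaced by a smaller power of $K$. Take $\gamma=1/2$, $c=1/4$, two actions and the single source $(1/2,1/2)$. Theorem 5 gives two equivalent instances with average loss at least $1/576$, and both play $a$ with probability at least $1/2$.

In each instance, replace the source by $K$ deterministic sources with one record each. Draw the actions of these sources independently from the original behavior policy. Averaged over this draw, the two data laws are still equal, so the same loss bound holds.

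Except with probability $e^{-K/8}$, at least $K/4$ sources play $a$, and then $\omega\le\sqrt{2/K}$. The loss never exceeds $2$. For large $K$, every algorithm therefore loses at least $1/1200$ on some instance with $\omega\le\sqrt{2/K}$.

### 4.3 Finite-Horizon

The stability bound (7) does not require $z$ to name a behavior policy. By the Markov property, anything recorded before the action can serve.

Consider $N$ independent, identically distributed episodes with steps $h=0,\dots,H-1$, rewards in $[0,1]$ and no discount. The behavior may depend on the entire past. Given that past and $(s_h,a_h)$, the label $j_h$ and the outcome $o_h=(R_h,s_{h+1})$ are independent, with laws $\eta_{hs_ha_h}$ and $P_{hs_ha_h}$. Let $z_h$ be any variable recorded before $a_h$ is chosen. Let $\mu_{hsz}$ be the law of $a_h$ given $s_h=s$ and $z_h=z$. We assume that states, rewards and the variables $z_h$ take countably many values.

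A *model* $\mathsf M=(\mu,\eta,P)$ specifies the observable laws

$$O_h^{\mathsf M}(j,o\mid s,z)=\sum_a\mu_{hsza}\,\eta_{hsaj}\,P_{hsa}(o).$$

Let $\mathcal M$ be a finite class of models satisfying (2). Let $\mathcal L_h(\mathsf M)$ be the sum of $\log O_h^{\mathsf M}$ over the $N$ records at step $h$. With $L=\log(2H|\mathcal M|/\delta)$, define

$$\widehat{\mathcal M}=\Big\{\mathsf M\in\mathcal M:\mathcal L_h(\mathsf M)\ge\max_{\mathsf M'\in\mathcal M}\mathcal L_h(\mathsf M')-L\text{ for all }h\Big\}.$$

Fix an initial distribution $\nu$ and a finite class $\Pi$ of deterministic Markov policies. Following [19], let $\hat\pi\in\Pi$ maximize the smallest expected return over $\widehat{\mathcal M}$.

Let $d_h$ and $d^\pi_h$ be the laws of $s_h$ in the data and under $\pi$. For weight functions $w_h(s,z)$ that are bounded in $z$ for each $s$, put

$$u_{hs}=\mathbb E\big[w_h(s,z_h)\mu_{hsz_h}\mid s_h=s\big],\qquad C_h=\mathbb E\Big[\Big(\frac{d_h^\pi(s_h)}{d_h(s_h)}w_h(s_h,z_h)\Big)^2\Big].$$

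Set $u_{hs}=0$ when $d_h(s)=0$. Let $B_{hs}=B(u_{hs})$, computed for the action $\pi_h(s)$.

**Theorem 9** *Suppose that $\mathcal M$ contains the true model. With probability at least $1-\delta$, for all $\pi\in\Pi$ and all such weight functions,*

$$\nu\cdot(v_0^\pi-v_0^{\hat\pi})\le\frac{2H}{1-2c}\sum_{h=0}^{H-1}\Big(\sum_sd^\pi_h(s)B_{hs}+\sqrt{\frac{3C_hL}N}\Big).$$

*Proof* Let $\mathsf M$ be the true model and fix $h$ and $\mathsf M'$. Put $Z=\mathcal L_h(\mathsf M')-\mathcal L_h(\mathsf M)$, and let $\varrho$ be the expectation over $(s_h,z_h)$ of $\sum_{j,o}\sqrt{O_h^{\mathsf M}O_h^{\mathsf M'}}$. Then $\mathbb Ee^Z\le1$ and $\mathbb Ee^{Z/2}=\varrho^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$Z\le L,\qquad Z/2\le N\log\varrho+L\qquad\text{for all }h,\mathsf M'.$$

The first inequality gives $\mathsf M\in\widehat{\mathcal M}$. For $\mathsf M'\in\widehat{\mathcal M}$ we have $Z\ge-L$, so the second gives $1-\varrho\le3L/(2N)$. Let $\mathrm{TV}_h(s,z)$ be the total variation distance between the two observable laws. The standard comparison with the Hellinger distance yields

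$$\mathbb E\,\mathrm{TV}_h(s_h,z_h)^2\le2(1-\varrho)\le3L/N. \tag{25}$$

By the choice of $\hat\pi$, it suffices to bound $\nu\cdot(v_0^\pi-v_0'^\pi)$ for $\mathsf M'\in\widehat{\mathcal M}$. The Bellman equations give

$$\nu\cdot(v_0^\pi-v_0'^\pi)=H\sum_h\sum_sd^\pi_h(s)(q_{hs}-q'_{hs}),$$

where $q_{hs}$ and $q'_{hs}$ are the means of $Y=(R+v'^\pi_{h+1}(s'))/H$ under the action $\pi_h(s)$ in the two models.

Take $x$ from Lemma 2(i) for $\mathsf M'$, and take $\theta=q'_{hs}$. The moment (6) vanishes under $\mathsf M'$, so its absolute value under $\mathsf M$ is at most $2\mathrm{TV}_h(s,z)$. By (7),

$$(1-2c)|q_{hs}-q'_{hs}|\le2B_{hs}+2\,\mathbb E\big[|w_h|\,\mathrm{TV}_h\mid s_h=s\big],$$

where the last term is omitted if $d_h(s)=0$. Sum against $d_h^\pi$, and apply the Cauchy–Schwarz inequality and (25). □

### 4.4 Examples

In the first example there is no noise and one source. Then $\omega_{sa}=\min\{1,(HN_{sa})^{-1/2}\}$, where $N_{sa}=n_s\mu_{sa}$. Suppose that $N_{s\pi(s)}\ge Nd_s^\pi/C$ for all $s$. Taking $w_s=1/\mu_{s\pi(s)}$ on the support of $d^\pi$ gives $B_s=0$ there and

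$$\varepsilon\le\Lambda\sqrt{H^3|S|C/N}.$$

For errors below $\sqrt H$, this is the clean minimax rate of [11] up to logarithms.

In the second example there are two actions and two sources with $n$ records each. The sources play $a$ with probabilities $(1\pm\lambda)/2$, where $0<\lambda\le1/2$. With $t=\sqrt{(1/H+c)/n}$,

$$\omega_{sa}\asymp\min\{1,\ c+t,\ t/\lambda\}.$$

For the upper bound, use $w=0$, $w=(1,1)$ and $w=(1+\lambda,\lambda-1)/(2\lambda)$ in (3). For the lower bound, use $y=(\min\{1,t/2\},0)$ and $y=\min\{c,t/(3\lambda)\}\,(1,-1)$ in (5).

Let $c$ be bounded away from $1/2$, let $H\ge2$, and let the target error $\epsilon$ be at most a small multiple of $\sqrt H$. Theorems 7 and 8 then give the following worst-case sample sizes, up to logarithms:

$$n\asymp\frac{H^3}{\epsilon^2}\quad\text{if }\epsilon\gg cH^2,\qquad\qquad n\asymp\frac{H^3+cH^4}{\lambda^2\epsilon^2}\quad\text{if }\epsilon\ll cH^2.$$

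Thus the error first falls at the clean rate and then stalls at the level (1). It falls again once there are enough records to exploit the difference between the sources.

In the third example there is one behavior policy with inertia. At each step $h\ge1$ it repeats its previous true action with probability $\lambda>0$, and otherwise samples from a Markov policy $\bar\pi$. Take $z_h=j_{h-1}$, and suppose that $f_b=\mathbb P(a_{h-1}=b\mid s_h=s)>0$ for every $b$.

The matrix $\bar\eta_{bj}=\mathbb P(j_{h-1}=j\mid a_{h-1}=b,s_h=s)$ has diagonal entries at least $1-c$, so it is invertible. We can therefore choose $w$ with

$$f_b(\bar\eta w)_b=\frac{(e_a-(1-\lambda)\bar\pi_{hs})_b}{\lambda}\quad\text{for all }b.$$

This gives $u_{hs}=e_a$. The bias term in Theorem 9 thus vanishes at every such state, although the previous action is itself recorded with noise.

## 5 Conclusion and Discussion

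This paper determined the worst-case cost of unknown action noise in terms of the logging design. With one Markov behavior policy, the error floor found in [12] is unavoidable. With several, the floor is set by the distance from the target actions to the span of the behavior policies, and it disappears when that distance is zero. The coefficient $\omega$ joins this distance with coverage and sample size. It also shows that noise and statistical error interact, since removing the bias can raise the horizon dependence from $H^3$ to $H^3+cH^4$.

Two gaps remain in the discounted analysis. We do not know the best dependence on $c|A|$ when this product is large, and the matching upper bound is proved only for errors below $\sqrt H$. Theorem 9 is a statistical guarantee: it requires a model of the behavior and does not come with an efficient algorithm.

The main modeling assumption is that all sources share one confusion matrix and that the label ignores the outcome given the true action. Labels reconstructed from the next state generally violate the second part. Extending the span criterion to such labels, and to continuous actions, are natural next steps.
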